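# The Complexity of Nonconvex-Strongly-Concave Minimax Optimization with Blockwise Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the gradient complexity of finding an approximate stationary point of a nonconvex-strongly-concave (NC-SC) minimax problem with $n\ge1$ components. The answer is a function of five independent constants: primal smoothness, dual smoothness, coupling, weak convexity and strong concavity. For randomized zero-respecting algorithms and small target accuracy, our lower and upper bounds differ by a factor $O(\log^4 2n)$. In the general setting $n=1$ they therefore match up to a universal constant. The known rates for a single smoothness constant are special cases. Beyond these cases, a mixed term appears that can dominate the primal, dual and coupling costs by a polynomial factor. The lower bound chains nonlinear saddle problems, and the upper bound combines nested acceleration with variance reduction.

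## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^{d_1}}\max_{y\in\mathbb R^{d_2}} f(x,y)=\frac1n\sum_{i=1}^n f_i(x,y),$$
where $f$ is $\mu$-strongly concave in $y$ and may be nonconvex in $x$. The case $n=1$ is the general setting. Let $\Phi(x)=\max_y f(x,y)$ and suppose $\Phi(0)-\inf\Phi\le\Delta$. The goal is a point with $\|\nabla\Phi(x)\|\le\epsilon$.

Zhang, Yang, Guzmán, Kiyavash and He [1] describe $f$ by one smoothness constant $L$ and put $\kappa=L/\mu$. They prove the lower bounds $\Omega(\sqrt\kappa L\Delta\epsilon^{-2})$ for $n=1$ and $\Omega(n+\sqrt{n\kappa}L\Delta\epsilon^{-2})$ for finite sums, and they nearly match the first. Zhou [4] recently closed the finite-sum gap up to logarithms.

| Setting | Lower bound | Upper bound | Source |
|---|---|---|---|
| $n=1$, one constant $L$ | $\Omega(\sqrt\kappa L)$ | $\tilde O(\sqrt\kappa L)$ | [1] |
| Finite sum, one constant $L$ | $\Omega(\sqrt{n\kappa}L)$ for $\kappa\ge2n$ | $\tilde O((n+n^{3/4}\sqrt\kappa)L)$ | [1] |
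| Finite sum, one constant $L$ | $\Omega(\min\{\sqrt n\kappa,n^{3/4}\sqrt\kappa\}L)$ | the same up to logarithms | [4] |
| **Every $n$, five constants** | $\Omega(n\mathcal Q\rho)$ | $O(n\mathcal Q\rho\log^4 2n)$ | Theorems 3.1, 4.2 |

*Table 1. Coefficients of $\Delta\epsilon^{-2}$. The quantity $\mathcal Q$ is defined in (1).*

In the earlier results, $L$ bounds four different quantities: the primal smoothness $L_x$, the dual smoothness $L_y$, the coupling $L_{xy}$, and the weak convexity modulus $\rho$. These may have very different sizes. This leads to the question: *what is the complexity of NC-SC problems when each of these constants is given separately?*

### 1.1 Contributions

Define
$$a=\frac{L_x}{\rho},\qquad b=\frac{L_y}{\mu},\qquad c=\frac{L_{xy}}{\sqrt{\rho\mu}},\qquad (A,B,C)=\frac{(a,b,c)}{\sqrt n},$$
$$\varphi(r)=\min\{r,\sqrt r\},\qquad \bar c=\min\{c,\sqrt{AB}\},\qquad M=\sqrt{\bar c}\,(AB)^{1/4},$$
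and
$$\mathcal Q=\begin{cases}\varphi(A)+\varphi(B)+C+M,& c\ge1,\\ \varphi(A)+c^2\varphi(B),& c<1.\end{cases}\tag{1}$$

- **Lower bound.** Every randomized zero-respecting algorithm needs $\Omega(n\mathcal Q\rho\Delta\epsilon^{-2})$ component gradients. This class of algorithms contains the linear-span class of [1].
- **Upper bound.** We give algorithms in this class that use $O(n\mathcal Q\rho\Delta\epsilon^{-2}\log^4 2n)$ component gradients. No logarithm of a condition number or of $1/\epsilon$ appears in this bound.

When $L_x=L_y=L_{xy}=\rho=L$, we have $n\mathcal Q\asymp\min\{\sqrt n\kappa,n^{3/4}\sqrt\kappa\}$. This recovers the optimal rates of [1] and [4].

For an example beyond that case, take $L_x=L_y=L$, $\rho=\mu=L/n$ and $L_{xy}=Ln^{-3/4}$. In units of $\rho\Delta\epsilon^{-2}$ and up to logarithms, the complexity is $n^{11/8}$. The lower bound without the mixed term $M$ would be $n^{5/4}$. The single-constant upper bound is $n^{9/4}$. Proximal point methods built on the solvers of [7] and [10] give $n^{13/8}$ and $n^{3/2}$, respectively.

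### 1.2 Related Work

**Lower bounds for NC-SC problems.** Li et al. [2] and Han et al. [3] obtained lower bounds close to those of [1]. Wu et al. [5] treat unrestricted randomized algorithms, and Peng et al. [6] treat proximal oracles, both with a joint smoothness constant. Our chain builds on the zero-chains of [12] and the diagonal cancellation of [2]. Splitting the edges of a path among components comes from [3], and choosing their owners at random from [4]. For minimization, the term $\varphi(A)$ is due to Zhou and Gu [11].

**Blockwise constants.** For a single strongly-convex-strongly-concave (SC-SC) function, [8] gives a lower bound with coefficient $\sqrt a+\sqrt b+c$. The upper bound of Wang and Li [7] has the extra term $\sqrt c(ab)^{1/4}$, which [9] recently showed to be necessary. The SC-SC counterpart of $M$ at $n=1$ therefore belongs to [7, 9]. We show that this cost must be paid $\Omega(\rho\Delta\epsilon^{-2})$ times in a nonconvex problem, and we determine its dependence on $n$. Our proof does not use [9].

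**Acceleration and variance reduction.** Our subproblem solver follows the nested scheme of [7]. It also uses SVRG [13], the reformulation of Kovalev and Gasnikov [14], relative-error acceleration [15], and recursive regularization [16]. The outer methods use recursive estimators [17], a moving proximal center and a two-timescale potential [18], and geometric stopping [19]. Keeping an estimator across proximal subproblems is an idea of [4].

## 2 Preliminaries

**Notations.** We write $z=(x,y)$. The symbols $O,\Omega,\lesssim,\asymp$ hide universal constants only. For a random vector, $\|\xi\|_{L^2}=(\mathbb E\|\xi\|^2)^{1/2}$. The *operator* of a function $F$ is $\mathsf F=(\nabla_xF,-\nabla_yF)$.

**Definition 2.1 (Block constants).** A family $\{f_i\}$ has block constants $(L_x,L_y,L_{xy})$ if, for uniform $i$ and all $z,z'$,
$$\|\nabla_xf_i(z)-\nabla_xf_i(z')\|_{L^2}\le L_x\|x-x'\|+L_{xy}\|y-y'\|,$$
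$$\|\nabla_yf_i(z)-\nabla_yf_i(z')\|_{L^2}\le L_{xy}\|x-x'\|+L_y\|y-y'\|.$$

With three equal constants, this is the averaged smoothness of [1] up to a factor of 2.

**Assumption 2.1 (Main settings).** Let $0<\rho\le L_x$, $0<\mu\le L_y$ and $L_{xy}>0$.

- The family $\{f_i\}$ has block constants $(L_x,L_y,L_{xy})$.
- The function $f+\frac\rho2\|x\|^2$ is convex in $x$, and $f$ is $\mu$-strongly concave in $y$.
- At the origin, $\Phi(0)-\inf\Phi\le\Delta$ and $\|\nabla_yf(0)\|^2\le\mu\Delta$.

The choice $\rho=L_x$ is always valid. The last inequality can be arranged by one preliminary maximization in $y$.

The change of variables $(x,y)\mapsto(\sqrt\rho\,x,\sqrt\mu\,y)$ gives *normalized units*. There $\rho=\mu=1$, the block constants are $(a,b,c)$, and $\epsilon$ becomes $\epsilon/\sqrt\rho$. The lemmas and proofs use these units.

We use the following standard facts. The function $\Phi$ is $(a+c^2)$-smooth, and
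$$\|\nabla\Phi(x)-\nabla_xf(z)\|\le c\|\nabla_yf(z)\|,\qquad 0\le\Phi(x)-f(z)\le\tfrac12\|\nabla_yf(z)\|^2.\tag{2}$$
If $F$ is 1-SC-SC with saddle point $z^*$, then $\mathsf F$ is 1-strongly monotone and
$$\|z-z^*\|\le\|\nabla F(z)\|,\qquad \max F(x,\cdot)-\min F(\cdot,y)\le\tfrac12\|\nabla F(z)\|^2.\tag{3}$$

## 3 Lower Bounds for NC-SC Minimax Problems

### 3.1 Framework and Setup

**Function and oracle classes.** The instances are all families satisfying Assumption 2.1, in all finite dimensions. A query $(i,z)$ returns $\nabla f_i(z)$.

**Algorithm class.** An algorithm is *zero-respecting* if each query point is supported on the union of the supports of earlier answers. It may choose indices and points adaptively and at random.

**Complexity measure.** Let $T_\epsilon$ be the number of queries made before the first query point with $\|\nabla\Phi(x)\|\le\epsilon$. We set $\mathrm{Compl}_\epsilon=\inf_{\text{algorithm}}\sup_{\text{instance}}\mathbb E\,T_\epsilon$.

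### 3.2 Hard Instance Construction

The instance is a chain of scalar variables. Consecutive scalars communicate only through an SC-SC problem that is slow to cross.

**Definition 3.1 (Link).** A link consists of a function $K(z)$, vectors $g,\ell$ of norm at most 1, and a partition of the coordinates into levels $0,\dots,J$. One of the blocks $x,y$ may be empty. We require the following.

- (a) $K$ is 1-SC-SC with Lipschitz gradient, $K(0)=0$ and $\nabla K(0)=0$.
- (b) $K=K^0+\sum_{j=1}^J\omega_j$, where the *cut* $\omega_j$ is a bilinear form between levels $j-1$ and $j$. The function $K^0$ is *closed*: whenever $z$ vanishes above some level, so does $\nabla K^0(z)$.
- (c) $g$ is supported on level 0 and $\ell$ on level $J$. Let $z(u,w)$ and $v(u,w)$ be the saddle point and saddle value of $K-\langle ug+w\ell,\cdot\rangle$. The *strength* $\theta=\langle\ell,z(1,0)\rangle$ is positive.
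- (d) Either $K$ is quadratic or $\theta\ge\theta_0$, where $\theta_0\in(0,1]$ is a universal constant fixed in Appendix A.4.

Suppose $K^0$ has block constants $(a_0,b_0,c_0)$ and every cut has block constants $(a_1,b_1,c_1)$. The link then has *type* $(a_0,b_0,c_0)+2\sqrt n\,(a_1,b_1,c_1)$, or any larger triple. By (3), its strength is at most 1.

Put $\beta=1/\theta_0$. Define $\Gamma$ by $\Gamma(0)=0$ and
$$\Gamma'(u)=\begin{cases}-100\beta^2|u|,&u\le1/2,\\ 100\beta^2(u-1),&u\ge1/2.\end{cases}$$
Take primal scalars $u_0,\dots,u_T$ and $T$ copies $z^t=(x^t,y^t)$ of the link variables. The hard function is
$$f=\theta\Big[-u_0+\sum_{t=0}^T\Gamma(u_t)\Big]+\sum_{t=1}^T\Big[K(z^t)-\langle u_{t-1}g+u_t\ell,z^t\rangle-v(u_{t-1},0)-v(0,u_t)\Big].\tag{4}$$

**Lemma 3.1 (Chaining).** Suppose a link has $J$ cuts, strength $\theta$ and type $(O(a),b,O(c))$. Suppose also that $c\ge1$ or that the link has no dual coordinate. If $\theta\Delta\epsilon^{-2}$ exceeds a universal constant, then $\mathrm{Compl}_\epsilon\gtrsim nJ\theta\Delta\epsilon^{-2}$.

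### 3.3 Quadratic and Nonlinear Links

Three terms of (1) come from quadratic links.

**Lemma 3.2 (Quadratic links).** There are links with $\theta\gtrsim n^{-1/2}$ and the following properties.

- (i) No dual coordinate, type $(O(a),0,0)$, and $J\theta\gtrsim\varphi(A)$.
- (ii) Type $(0,O(b),0)$ and $J\theta\gtrsim\varphi(B)$.
- (iii) If $c\ge1$: type $(1,1,O(c))$ and $J\theta\gtrsim C$.

For the mixed term, we run a primal path and a dual path side by side. Their coupling must carry a signal forward without ever revealing the next coordinates.

Consider an edge with primal endpoints $s,s'$ and dual endpoints $t,t'$. Put $p=s-s'$ and $q=t-t'$. Fix a smooth even function $\chi$ that equals 1 on $[-1,1]$ and 0 outside $(-2,2)$. Define
$$E(s,s')=(s-s')^2+(s-2s')_+^2+(s'-2s)_+^2,\qquad P(p,q)=pq\,(1-\chi(q/p)),$$
$$G_1=s'\chi(8s'/p)\,(q-\partial_pP),\qquad G_2=-t'\chi(8t'/q)\,\partial_qP.$$
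Each of $P,G_1,G_2$ is set to zero where its denominator vanishes. The edge function is
$$h(s,s';t,t')=E(s,s')-E(t,t')+\sigma\,(-qs'-P+G_1+G_2).$$
As in Peano's classical example, the two mixed derivatives of $P$ at the origin differ. This lets us place each correction $G_i$ where $E$ has enough curvature to absorb it.

**Lemma 3.3 (Properties of $h$).** For a universal $\sigma\in(0,1]$, the following hold.

- (i) $h$ is convex-concave and positively homogeneous of degree two, with $O(1)$-Lipschitz gradient.
- (ii) At $s'=t'=0$, the derivatives of $h-3p^2+3q^2$ in $s'$ and $t'$ vanish.
- (iii) If $0<s/2<s'<2s$ and $(t,t')=\vartheta(s,s')$ with $0<\vartheta\le1$, then $\nabla h=\nabla(p^2-q^2-\sigma qs')$.

**Lemma 3.4 (Nonlinear link).** If $\bar c\ge\max\{\sqrt{A/B},\sqrt{B/A}\}$, there is a link of type $(O(a),O(b),O(c))$ with $\theta\ge\theta_0$ and $J\ge M$.

**Theorem 3.1 (Lower bound).** There is a universal $\gamma_0>0$ such that, whenever $\epsilon^2\le\gamma_0\min\{1,c^2\}\rho\Delta/\sqrt n$,
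$$\mathrm{Compl}_\epsilon=\Omega\big(n\mathcal Q\rho\Delta\epsilon^{-2}\big).$$

The proofs are in Appendix A. Since $\mathcal Q\ge n^{-1/2}$, the usual additive term $n$ is absorbed in this range of $\epsilon$.

**Remark 3.1 (Effect of the coupling).** Let $a=b\ge\sqrt n$. Then $n\mathcal Q\asymp\sqrt n\,a$ throughout $a/\sqrt n\le c\le a$. In a finite sum, the coupling can thus shrink by a factor $\sqrt n$ without making the problem easier. For $1\le c\le a/\sqrt n$, the coefficient is $n^{3/4}\sqrt{ac}$.

## 4 Faster Algorithms for NC-SC Minimax Problems

As in the Catalyst framework of [1], we use the subproblems
$$F_{\bar x}(z)=f(z)+\|x-\bar x\|^2.$$
They are 1-SC-SC with block constants $(a+2,b,c)$. We first build a solver for such problems and then give the outer methods.

### 4.1 Convergence Analysis

Consider finite sums with block constants $(a,b,c)$ whose mean $F$ is 1-SC-SC. We need two routines, each started at an arbitrary point $z_0$:

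- $\mathrm{Dist}(F,z_0)$ returns $z$ with $\|z-z^*\|_{L^2}\le\frac12\|z_0-z^*\|$.
- $\mathrm{Grad}(F,z_0)$ returns $z$ with $\|\nabla F(z)\|_{L^2}\le\frac1{10}\|z_0-z^*\|$.

Let $\mathsf D(a,b,c)$ and $\mathsf R(a,b,c)$ be the numbers of queries that suffice for these routines, divided by $n$. Minimization is the case $(a,1,0)$.

**Lemma 4.1 (Reduction rules).**

- (i) $\mathsf D(a,b,c)\lesssim1+A^2+B^2+C^2$.
- (ii) If $c\le1/8$, then $\mathsf D(a,b,c)\lesssim\mathsf D(a,1,0)+\mathsf D(1,b,0)$.
- (iii) $\mathsf R(a,b,c)\lesssim\sum_{j=0}^{\lceil\log_2(a+b+c)\rceil}\mathsf D(1+2^{-j}a,\,1+2^{-j}b,\,2^{-j}c)$.
- (iv) For $\tau\ge1$, $\mathsf D(a,b,c)\lesssim\sqrt\tau\;\mathsf R(3a,\,1+b/\tau,\,c\sqrt{2/\tau})$. We call this acceleration in $y$. Exchanging the blocks gives acceleration in $x$.

**Theorem 4.1 (Complexity of solving subproblems).** Both $\mathsf D$ and $\mathsf R$ are $O(\mathcal Q^+\log^4 2n)$, where $\mathcal Q^+=1+\sqrt A+\sqrt B+C+M$.

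### 4.2 Specific Algorithms and Complexities

The PAGE estimator [17] of an operator $\mathsf F=\frac1n\sum_i\mathsf F_i$ along points $z_k$ starts from $v_0=\mathsf F(z_0)$. With probability $1/n$ it sets $v_{k+1}=\mathsf F(z_{k+1})$. Otherwise it sets $v_{k+1}=v_k+\mathsf F_i(z_{k+1})-\mathsf F_i(z_k)$ for uniform $i$. A step costs at most three queries in expectation.

Put $\Lambda=a+b+c+2$. We use one of four methods, according to the parameters.

**Method I** ($c\ge1$, $\Lambda>\sqrt n/100$). From $z_0=0$, iterate $z_{t+1}=\mathrm{Grad}(F_{x_t},z_t)$.

**Method II** ($c\ge1$, $\Lambda\le\sqrt n/100$). Set $\bar x_0=0$, $z_0=\mathrm{Grad}(F_0,0)$ and $\eta=1/(\sqrt n\Lambda)$. Let $v_k$ estimate the operator of $f$, and iterate
$$d_k=x_k-\bar x_k,\qquad z_{k+1}=z_k-\eta\big(v_k+(2d_k,0)\big),\qquad \bar x_{k+1}=\bar x_k+\eta d_k/32.$$

**Method III** ($c<1$, $\max\{A,B\}\le1$). Let $v_k$ estimate the operator of $f(x,4cy)$. From $z_0=0$, iterate $z_{k+1}=z_k-\eta v_k$ with $1/\eta\asymp\sqrt n(a+c^2b)$.

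**Method IV** ($c<1$, $\max\{A,B\}>1$). From $z_0=0$, alternate two phases. First obtain $x_{t+1}$ by the descent procedure of Appendix B.3, applied to
$$\psi_t(x)=f(x,y_t)+2c^2\|x-x_t\|^2.$$
Then set $y_{t+1}=\mathrm{Grad}(f(x_{t+1},\cdot),y_t)$.

Each method selects a uniformly random iterate $z$. Methods III and IV return its primal part $x$. Methods I and II first refine $z$ by $\lceil\log_2(a+c^2)\rceil$ calls of Dist on $F_x$.

**Theorem 4.2 (Upper bound).** If $\epsilon^2\le\min\{1,c^2\}\rho\Delta/(\sqrt n\log(2+a+c))$, then
$$\mathrm{Compl}_\epsilon=O\big(n\mathcal Q\rho\Delta\epsilon^{-2}\log^4 2n\big).$$

The proofs are in Appendix B. Specializing Theorems 3.1 and 4.2 gives two explicit rates.

**Corollary 4.1.** For $n=1$ and all sufficiently small $\epsilon$,
$$\mathrm{Compl}_\epsilon\asymp\frac{\rho\Delta}{\epsilon^2}\cdot\begin{cases}\sqrt a+\sqrt b+c+\sqrt c\,(ab)^{1/4},&c\ge1,\\ \sqrt a+c^2\sqrt b,&c<1.\end{cases}$$
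For any $n$ and $\rho=L_x$, the coefficient of $\Delta\epsilon^{-2}$ is, up to a factor $O(\log^4 2n)$,
$$\sqrt n\,L_x+L_{xy}\sqrt{nL_x/\mu}+\min\{L_x,L_{xy}^2/\mu\}\cdot\min\{\sqrt n\,b,\;n^{3/4}\sqrt b\}.$$

## 5 Conclusion

Formula (1) describes the leading complexity of general and finite-sum NC-SC problems for all values of the five constants. The lower bound is proved for zero-respecting algorithms, and both bounds assume the stated ranges of $\epsilon$. We leave open the factor $\log^4 2n$, and the case where the two cross terms in Definition 2.1 have different constants.

## References

1. S. Zhang, J. Yang, C. Guzmán, N. Kiyavash, N. He. The complexity of nonconvex-strongly-concave minimax optimization. arXiv:2103.15888.
2. H. Li, Y. Tian, J. Zhang, A. Jadbabaie. Complexity lower bounds for nonconvex-strongly-concave min-max optimization. arXiv:2104.08708.
3. Y. Han, G. Xie, Z. Zhang. Lower complexity bounds of finite-sum optimization problems: the results and construction. arXiv:2103.08280.
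4. Q. Zhou. Near-optimal complexity of finite-sum nonconvex-strongly-concave minimax optimization. arXiv:2610.04944.
5. W. Wu et al. Sharp fresh-gradient complexity of nonconvex-strongly-concave minimax optimization. arXiv:2610.00229.
6. Y. Peng, Z. Tang, W. Jia. On the complexity of finite-sum nonconvex-strongly-concave minimax optimization with exact proximal oracles. arXiv:2611.04806.
7. Y. Wang, J. Li. Improved algorithms for convex-concave minimax optimization. arXiv:2006.06359.
8. J. Zhang, M. Hong, S. Zhang. On lower iteration complexity bounds for the convex concave saddle point problems. *Math. Program.*, 2022.
9. Optimal oracle complexity of saddle-point problems with nonlinear coupling. arXiv:2612.50851.
10. L. Luo, G. Xie, T. Zhang, Z. Zhang. Near optimal stochastic algorithms for finite-sum unbalanced convex-concave minimax optimization. arXiv:2106.01761.
11. D. Zhou, Q. Gu. Lower bounds for smooth nonconvex finite-sum optimization. ICML, 2019.
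12. Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I, II. *Math. Program.*, 2020, 2021.
13. B. Palaniappan, F. Bach. Stochastic variance reduction methods for saddle-point problems. NeurIPS, 2016.
14. D. Kovalev, A. Gasnikov. The first optimal algorithm for smooth and strongly-convex-strongly-concave minimax optimization. NeurIPS, 2022.
15. R. Monteiro, B. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM J. Optim.*, 2013.
16. Z. Allen-Zhu. How to make the gradients small stochastically. NeurIPS, 2018. L. Chen, L. Luo. Near-optimal algorithms for making the gradient small in stochastic minimax optimization. *JMLR*, 2024.
17. L. Nguyen, J. Liu, K. Scheinberg, M. Takáč. SARAH. ICML, 2017. Z. Li, H. Bao, X. Zhang, P. Richtárik. PAGE. ICML, 2021.
18. J. Zhang, P. Xiao, R. Sun, Z.-Q. Luo. A single-loop smoothed gradient descent-ascent algorithm for nonconvex-concave min-max problems. NeurIPS, 2020. J. Yang, N. Kiyavash, N. He. Global convergence and variance reduction for a class of nonconvex-nonconcave minimax problems. NeurIPS, 2020.
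19. L. Lei, C. Ju, J. Chen, M. Jordan. Non-convex finite-sum optimization via SCSG methods. NeurIPS, 2017.

## Appendix A: Proof of the NC-SC Lower Bound

### A.1 Proof of Lemma 3.1

**Reduction to the scalars.** Strong monotonicity gives $\|z(u,w)-z(u',w')\|\le|u-u'|+|w-w'|$. The envelope theorem gives $\nabla v=-(\langle g,z(u,w)\rangle,\langle\ell,z(u,w)\rangle)$. Let $W(u,w)=v(u,w)-v(u,0)-v(0,w)$. Then
$$\partial_uW=-\langle g,z(u,w)-z(u,0)\rangle,\qquad\partial_wW=-\langle\ell,z(u,w)-z(0,w)\rangle.$$
If $K$ is quadratic, then $W=-\theta uw$. Otherwise $\beta\theta\ge1$. In both cases,
$$|\partial_uW|\le\beta\theta|w|,\qquad|\partial_wW|\le\beta\theta|u|,\qquad|\partial_wW+\theta|\le\beta\theta(|u-1|+2|w|).\tag{5}$$
Minimizing the primal function of (4) over all $x^t$ leaves
$$\Psi(u)=\theta\Big[-u_0+\sum_{t=0}^T\Gamma(u_t)\Big]+\sum_{t=1}^TW(u_{t-1},u_t).$$

**Initial gap.** We have $\nabla_yf(0)=0$ and $\Phi(0)=0$. By (5), $|W|\le\beta\theta|uw|$. The function $\Gamma(u)-\beta u^2-|u|$ is bounded below by a universal constant. Hence $\Phi(0)-\inf\Phi=O(\theta T)$.

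**Large gradient.** We claim that $u_T=0$ implies $\|\nabla\Psi(u)\|_\infty>\theta/2$. Suppose not, and let $U=\max_t|u_t|$. By (5), for every $t$,
$$100\beta^2\operatorname{dist}(u_t,\{0,1\})=|\Gamma'(u_t)|\le\tfrac32+2\beta U.$$
At an index attaining $U$, this gives $U\le2$. Every $u_t$ is therefore within $\delta=0.06/\beta$ of $\{0,1\}$.

Let $t$ be the smallest index such that $u_t,\dots,u_T$ are all within $\delta$ of 0. Then either $t=0$ or $|u_{t-1}-1|\le\delta$. Since $\Gamma'(u_t)\le0$, (5) gives $\partial_t\Psi\le\theta(-1+4\beta\delta)<-\theta/2$. This contradiction proves the claim.

Now fix all primal variables and let each $y^t$ be the maximizer. By (3), $\|z^t-z(u_{t-1},u_t)\|\le\|\nabla_{x^t}\Phi\|$. Each $u_t$ meets at most two links, so $|\partial_{u_t}\Phi-\partial_t\Psi|\le2\|\nabla\Phi\|$. Consequently,
$$u_T=0\quad\Longrightarrow\quad\|\nabla\Phi\|>\theta/6.\tag{6}$$

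**Components.** Put level $j$ of copy $t$ in global level $(t-1)J+j$, and put $u_t$ in global level $tJ$. Number the cuts accordingly. Then $f=f^0+\sum_{j=1}^{TJ}\omega_j$.

The function $f^0$ is closed. Indeed, apart from the copies of $K^0$, each of its terms involves one level only. All these terms have zero gradient at zero, except $-\theta u_0$, which lies in level 0.

Draw independent uniform owners $o_j\in\{1,\dots,n\}$ and set
$$f_i=f^0+n\sum_{j:\,o_j=i}\omega_j.$$
Each coordinate occurs in at most two cuts. For a displacement $d$ in the primal block, this gives
$$\frac1n\sum_i\Big\|n\sum_{o_j=i}\nabla_x\omega_j(d)\Big\|^2\le2n\sum_j\|\nabla_x\omega_j(d)\|^2\le4na_1^2\|d\|^2.$$
The other three pairs of blocks are bounded in the same way.

The function $f-\sum_tK(z^t)$ is affine in the dual variables and has an $O(1)$-Lipschitz gradient. Thus, for every choice of owners, the family has block constants $(O(a),b,O(c))$. Its mean is $O(1)$-weakly convex and 1-strongly concave. If the link has no dual coordinate, we append the uncoupled term $-y^2/2$.

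**Counting queries.** Start a counter at $N=0$, and increase it whenever the queried index equals $o_{N+1}$. By induction, all query points and answers vanish above level $N$. This holds because $f^0$ is closed and, at such a point, $\nabla\omega_j=0$ for $j\ge N+2$.

For the same reason, an answer depends on the owners only through $o_1,\dots,o_N$ and the event that the index equals $o_{N+1}$. Condition on the algorithm's randomness and on $o_1,\dots,o_N$. The indices tried until the next increase then follow a fixed list, while $o_{N+1}$ is uniform. The expected wait is at least $n/2$.

The variable $u_T$ stays zero until $N=TJ$. For every algorithm, some choice of owners therefore forces at least $nTJ/2$ expected queries before $u_T\ne0$.

**Scaling.** Let $x$ now denote all primal variables, and replace $f_i$ by $\eta^2f_i(x/(s\eta),y/\eta)$. This divides the primal constant and the weak convexity modulus by $s^2$, and the coupling constant by $s$. It leaves the dual constants unchanged. A large universal $s$ gives block constants $(a,b,c)$ and modulus 1.

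Take $\eta=6s\epsilon/\theta$. By (6), the primal gradient has norm above $\epsilon$ while $u_T=0$. The gap is $O(\epsilon^2T/\theta)$, so some integer $T\asymp\theta\Delta\epsilon^{-2}$ is admissible. ∎

### A.2 Proof of Lemma 3.2

(i) Take $K(x)=\frac12\|x\|^2+\frac A2\sum_k(x_k-x_{k+1})^2$ on a path. The cuts are the monomials $-Ax_kx_{k+1}$ that join different levels.

If $A<27$, use two nodes, with $g$ and $\ell$ the two coordinate vectors. Then $J=1$ and $\theta=A/(1+2A)$.

If $A\ge27$, use $3m$ nodes with $m=\lfloor\sqrt{A/27}\rfloor$. The first $m$ nodes form level 0, each middle node is its own level, and the last $m$ nodes form level $J=m+1$. Let $g$ and $\ell$ be the normalized indicators of the two end levels. The path Laplacian $\mathcal L$ has spectral gap $4\sin^2(\pi/(6m))\ge4/(9m^2)$. Separating its constant eigenvector gives
$$\theta=\langle\ell,(I+A\mathcal L)^{-1}g\rangle\ge\tfrac13-\tfrac1{13}.$$

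(ii) Negating $K$ and $g$ and exchanging the two blocks turns a link into a *mirror* link of the same strength. Use the mirror of (i), with $B$ in place of $A$.

(iii) If $C\le1$, take $K=\frac12x^2+Cxy-\frac12y^2$. Put $x$ in level 0 and $y$ in level 1, and let $g,\ell$ be the coordinate vectors. Then $\theta=C/(1+C^2)$.

If $C>1$, take $K=\frac12\|x\|^2+C\sum_ky_k(x_k-x_{k+1})-\frac12\|y\|^2$. Maximizing over $y$ gives the function in (i) with $C^2$ in place of $A$. Keep its levels and its vectors $g,\ell$, and put $y_k$ in the level of $x_k$. The cuts are the monomials $-Cy_kx_{k+1}$ that join different levels. Then $J\theta\gtrsim\varphi(C^2)=C$. ∎

### A.3 Proof of Lemma 3.3

The factor $q-\partial_pP$ vanishes for $|q|\ge2|p|$, and $\partial_qP$ vanishes for $|q|\le|p|$. Hence $P(p,q)$, $G_1(p,q,s')$ and $G_2(p,q,t')$ are smooth away from the origin of their own arguments. They are homogeneous of degree two, so their second derivatives are bounded and their gradients are Lipschitz.

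(i) Fix $(t,t')$. Away from finitely many lines, consider the second derivative in a direction $(d,d')$ of the $(s,s')$ plane.

- The term $qs'$ contributes zero.
- The terms $P$ and $G_2$ depend on $(s,s')$ only through $p$, so they contribute $O((d-d')^2)$. The function $E$ always contributes at least $2(d-d')^2$.
- The term $G_1$ contributes $O(d^2+d'^2)$, and only where $|s'|\le|p|/4$. There $|s'|\le|s|/3$, so one of the two positive parts in $E$ is active. The Hessian of $E/2$ is then $\left(\begin{smallmatrix}2&-3\\-3&5\end{smallmatrix}\right)$ or $\left(\begin{smallmatrix}5&-3\\-3&2\end{smallmatrix}\right)$. Both matrices are at least $I/7$.

For a small universal $\sigma$, the Hessian of $h$ in $(s,s')$ is thus positive semidefinite almost everywhere. Since the gradient is Lipschitz, $h$ is convex in $(s,s')$. Concavity in $(t,t')$ follows by exchanging the roles of $G_1$ and $G_2$.

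(ii) We have $\partial_{s'}E(s,0)=-6s$, which cancels the derivative of $-3p^2$. The same holds for the dual variables. At $s'=t'=0$, the derivatives of $-qs'-P+G_1+G_2$ in $s'$ and $t'$ are
$$-q+\partial_pP+(q-\partial_pP)=0\qquad\text{and}\qquad\partial_qP-\partial_qP=0.$$

(iii) The positive parts in $E$ vanish near such a point. So do $G_1$ and $G_2$, because $|p|<s'$ and $|q|<t'$. Finally, $|q|\le|p|$ gives $\nabla P=0$. ∎

### A.4 Proof of Lemma 3.4

By mirroring, we may assume $A\ge B$. Set
$$\vartheta=\sqrt{B/A},\qquad\lambda=\frac1{2\bar c},\qquad m=\Big\lceil\big(\sqrt{AB}/\bar c\big)^{1/2}\Big\rceil,\qquad k_0=\lceil1/\lambda\rceil.$$
The hypothesis gives $\lambda\le\vartheta/2\le1/2$. With $D=e^\lambda+e^{-\lambda}-2$, define
$$\mu_x=2D+\sigma\vartheta(e^\lambda-1)\asymp\lambda\vartheta,\qquad\mu_y=2D+\sigma(1-e^{-\lambda})/\vartheta\asymp\lambda/\vartheta.$$
Both numbers are at most 2.

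**The function.** Take main nodes $x_k,y_k$ for $-N\le k\le N$, with $N$ large. Join $x_k$ to $x_{k+1}$ by a path $r^k=(r^k_0,\dots,r^k_m)$. Here $r^k_0=x_k$, $r^k_m=x_{k+1}$, and the interior entries are new primal variables. Define dual paths $\tilde r^k$ in the same way. Put
$$Z(r)=3m\sum_{j=1}^m(r_{j-1}-r_j)^2-3(r_0-r_m)^2,$$
$$K=\sum_kh(x_k,x_{k+1};y_k,y_{k+1})+\Big[\frac{\mu_x}2\sum_kx_k^2+\sum_kZ(r^k)\Big]-\Big[\frac{\mu_y}2\sum_ky_k^2+\sum_kZ(\tilde r^k)\Big].$$

Let $d_j$ be the deviation of $r_j$ from the linear interpolation of $r_0$ and $r_m$. Then $Z(r)=3m\sum_j(d_{j-1}-d_j)^2\ge3\max_jd_j^2$. It follows that $\frac1m\sum_{0<j<m}r_j^2\le Z(r)+2(r_0^2+r_m^2)$. The first bracket is therefore a quadratic form bounded below by
$$\frac{\mu_x}{10}\Big(\sum_kx_k^2+\frac1m\sum_k\sum_{0<j<m}(r^k_j)^2\Big).$$
As the coordinates of the link we use $\sqrt{\mu_x/5}\,x_k$ and $\sqrt{\mu_x/(5m)}\,r^k_j$, together with their dual analogues. In these coordinates, $K$ is 1-SC-SC by Lemma 3.3(i).

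**Levels and type.** Level 0 contains all nodes up to main node 0. Level $J=mk_0$ contains all nodes from main node $k_0$ onward. Each level in between contains the next primal node and the next dual node. Note that $J\ge M$.

The cuts are the terms $-6m(r^k_{j-1}r^k_j-\tilde r^k_{j-1}\tilde r^k_j)$ for $0\le k<k_0$ and $1\le j\le m$. Once they are removed, the only terms joining different levels are copies of $h-3p^2+3q^2$. All terms have zero gradient at zero, so Lemma 3.3(ii) shows that $K^0$ is closed.

In the link coordinates, the block constants of $K^0$ are
$$O(m^2/\mu_x)=O(A),\qquad O(m^2/\mu_y)=O(B),\qquad O\big((\mu_x\mu_y)^{-1/2}\big)=O(\bar c).$$
The cuts have block constants $(O(A),O(B),0)$. The type is thus $(O(a),O(b),O(c))$.

**Strength.** Let $\pi(r)=e^{-r}$ for $r\ge0$ and $\pi(r)=(1-2r)e^r$ for $r\le0$. This function is $C^1$, with $|\pi'|\le\pi$ and $|\pi''|\le3\pi$ away from zero. Put $\pi_k=\pi(\lambda k)$.

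Let $\xi$ be the point with $x_k=\pi_k$, $y_k=\vartheta\pi_k$ and linearly interpolated paths. At $\xi$ every $\nabla Z$ vanishes, and Lemma 3.3(iii) applies to every edge. For $|k|<N$, write $\delta_k=2\pi_k-\pi_{k-1}-\pi_{k+1}$. Then
$$\partial_{x_k}K=2\delta_k-\sigma\vartheta(\pi_{k-1}-\pi_k)+\mu_x\pi_k,$$
$$\partial_{y_k}K=-2\vartheta\delta_k+\sigma(\pi_k-\pi_{k+1})-\mu_y\vartheta\pi_k.$$
By the choice of $\mu_x$ and $\mu_y$, both vanish for $1\le k<N$. For $-N<k\le0$, they are $O(\lambda\vartheta\pi_k)$ and $O(\lambda\pi_k)$, respectively. At $k=\pm N$, the derivatives tend to zero as $N\to\infty$.

Now work in the link coordinates and take $N$ large. Let $\hat g$ be the level-0 part of $\nabla K(\xi)$. Then
$$\|\hat g\|^2\lesssim\lambda\vartheta\sum_{k\le0}\pi_k^2\lesssim\vartheta.$$
The level-$J$ part of $\xi$ has squared norm at least $\frac{\mu_x}5\sum_{k=k_0}^Ne^{-2\lambda k}\gtrsim\vartheta$. By (3), the distance from $\xi$ to the saddle point of $K-\langle\hat g,\cdot\rangle$ tends to zero as $N\to\infty$.

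Let $g$ be $\hat g$ divided by a large universal multiple of $\sqrt\vartheta$, so that $\|g\|\le1$. By homogeneity, the level-$J$ part of $z(1,0)$ has norm at least a universal constant $\theta_0>0$. Take $\ell$ to be the unit vector in its direction. ∎

### A.5 Proof of Theorem 3.1

**Case $c\ge1$.** Lemmas 3.2 and 3.4 supply a link with $J\theta\gtrsim\mathcal Q$. To see this, it remains to treat $M$ when the hypothesis of Lemma 3.4 fails. If $A\ge B$, failure gives $M\le\sqrt A$. Also $M\le\sqrt{AB}\le A$, so $M\le\varphi(A)$. The case $B\ge A$ is symmetric.

The dual entry of each link's type is at most $\beta_0b$ for a universal $\beta_0\ge1$, whereas Lemma 3.1 requires $b$. We therefore build the links for $b'=\max\{1,b/\beta_0\}$, which changes $\mathcal Q$ by at most a constant factor.

If $b'>1$, all the links have admissible type. If $b'=1$, the corresponding $B$ is at most $\min\{1,A\}$, so $\mathcal Q\asymp\varphi(A)+C$. Then only links (i) and (iii) of Lemma 3.2 are needed, and their dual entries are at most 1. Since $\theta\gtrsim n^{-1/2}$, Lemma 3.1 applies and gives the bound.

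**Case $c<1$.** Lemmas 3.1 and 3.2(i) give the term $\varphi(A)$. For the other term, pass to the subclass with weak convexity modulus $c^2\rho$. Its normalized coupling is 1, so the first case gives $\Omega(n\varphi(B)c^2\rho\Delta\epsilon^{-2})$. ∎

## Appendix B: Proof of the NC-SC Upper Bound

### B.1 Proof of Lemma 4.1

In this subsection put $\Lambda=a+b+c$, so that $\|\mathsf F_i(z)-\mathsf F_i(z')\|_{L^2}\le\Lambda\|z-z'\|$.

**(i)** Iterate $z_{k+1}=z_k-\eta(\mathsf F(z_0)+\mathsf F_i(z_k)-\mathsf F_i(z_0))$ with uniform $i$ and $\eta=1/(16\Lambda^2)$. For $r_k=\mathbb E\|z_k-z^*\|^2$, strong monotonicity gives
$$r_{k+1}\le(1-2\eta+3\eta^2\Lambda^2)r_k+2\eta^2\Lambda^2r_0\le(1-\eta)r_k+\eta r_0/8.$$
After $\lceil3/\eta\rceil$ steps, $r_k\le r_0/4$.

**(ii)** Let $\bar z=(\arg\min F(\cdot,y_0),\arg\max F(x_0,\cdot))$. Then $\|\bar z-z^*\|\le c\|z_0-z^*\|$. Two calls of Dist on each block give $\|z-\bar z\|_{L^2}\le\frac14\|z_0-\bar z\|$. The overall contraction factor is at most $\frac18+\frac14\cdot\frac98<\frac12$.

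**(iii)** Let $\gamma=1/80$, $r=\|z_0-z^*\|$, $J=\lceil\log_2\Lambda\rceil$ and $\mathsf F^0=\mathsf F$. For $j=0,\dots,J$, let $z_j^*$ be the zero of $\mathsf F^j$. Starting at $z_j$, use $O(1)$ calls of Dist to contract the distance to $z_j^*$ by the factor $\gamma$. Call the result $z_{j+1}$, and set
$$\mathsf F^{j+1}(z)=\mathsf F^j(z)+2^j(z-z_{j+1}).$$
The operator $2^{-j}\mathsf F^j$ belongs to a 1-SC-SC function with the block constants in the statement.

Monotonicity of $\mathsf F^j$ gives $\langle z_{j+1}-z^*_{j+1},z^*_{j+1}-z^*_j\rangle\ge0$. Hence $\|z_{j+1}-z^*_{j+1}\|\le\|z_{j+1}-z^*_j\|$. By induction,
$$\|z_{j+1}-z_j^*\|_{L^2}\le\gamma^{j+1}r,\qquad\|z_{j+2}-z_{j+1}\|_{L^2}\le2\gamma^{j+1}r.$$
It follows that $\|z_{J+1}-z_{j+1}\|_{L^2}\le4\gamma^{j+1}r$. The operator $\mathsf F^J$ is $2^{J+1}$-Lipschitz, and $\mathsf F(z)=\mathsf F^J(z)-\sum_{j<J}2^j(z-z_{j+1})$. Therefore
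$$\|\mathsf F(z_{J+1})\|_{L^2}\le4\gamma r\sum_{j\ge0}(2\gamma)^j\le r/10.$$

**(iv)** Define $w(z)=(x-\nabla_xF(z),\,y)$ and $\mathcal J(z)=\frac12\|\nabla_xF(z)\|^2-F(z)$. For any $z,z'$,
$$F(z')+\langle\nabla_xF(z'),x-x'\rangle+\tfrac12\|x-x'\|^2\le F(x,y')\le F(z)+\langle\nabla_yF(z),y'-y\rangle-\tfrac12\|y'-y\|^2.$$
Rearranging the outer inequality gives
$$\mathcal J(z')\ge\mathcal J(z)-\langle\nabla F(z),w(z')-w(z)\rangle+\tfrac12\|w(z')-w(z)\|^2.\tag{7}$$

*One step.* Let $\mathbf H=\operatorname{diag}(I,\tau I)$. Given a center $\tilde z$, consider
$$\tilde F=F-\tfrac14\|x-\tilde x\|^2-\tfrac\tau2\|y-\tilde y\|^2.$$
In the variables $(x/\sqrt2,\sqrt\tau y)$, it is 1-SC-SC with block constants $(3a,1+b/\tau,c\sqrt{2/\tau})$. Run Grad in these variables from $\tilde z$, and call the result $z$. Let $N$ be the norm of the gradient of $\tilde F$ at $z$ in these variables.

Put $w=w(z)$, $g=-\nabla F(z)$ and $r=g+\mathbf H(w-\tilde z)$. Then $r=-(2\nabla_x\tilde F,\nabla_y\tilde F)$, so $\|r\|_{\mathbf H^{-1}}\le\sqrt2N$. Also $x-\tilde x=2(w_x-\tilde x)-r_x$. By (3), the initial distance in the call of Grad is at most
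$$\|z-\tilde z\|_{\mathbf H}+N\le2\|w-\tilde z\|_{\mathbf H}+3N.$$
The guarantee of Grad now yields $\mathbb EN^2\le\frac4{49}\mathbb E\|w-\tilde z\|_{\mathbf H}^2$. Hence $\mathbb E\|r\|^2_{\mathbf H^{-1}}\le\mathbb E\|w-\tilde z\|^2_{\mathbf H}$, which expands to
$$\mathbb E\big[\langle g,w-\tilde z\rangle+\tfrac12\|g\|^2_{\mathbf H^{-1}}\big]\le0.\tag{8}$$

*Acceleration.* Let $\alpha_k=(k+1)/2$, $S_k=k(k+1)/4$ and $v_0=w_0=z_0$. Apply the step above at the center
$$\tilde z_k=(S_kw_k+\alpha_kv_k)/S_{k+1}$$
to obtain $z_{k+1},w_{k+1},g_{k+1}$. Then set $v_{k+1}=v_k-\alpha_k\mathbf H^{-1}g_{k+1}$.

Consider $V_k=S_k(\mathcal J(z_k)-\mathcal J(z^*))+\frac12\|v_k-z^*\|^2_{\mathbf H}$. Use (7) at $z=z_{k+1}$, once with $z'=z_k$ and once with $z'=z^*$. Since $w(z^*)=z^*$ and $\alpha_k^2\le S_{k+1}$,
$$V_{k+1}-V_k\le S_{k+1}\big[\langle g_{k+1},w_{k+1}-\tilde z_k\rangle+\tfrac12\|g_{k+1}\|^2_{\mathbf H^{-1}}\big].$$
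By (8), $\mathbb EV_k\le V_0$. By (7) at $z=z^*$, we have $\mathcal J(z_k)-\mathcal J(z^*)\ge\frac12\|w_k-z^*\|^2$. Thus $\mathbb E\|w_k-z^*\|^2\le4\tau\|z_0-z^*\|^2/k^2$. Return $w_k$ for $k=\lceil4\sqrt\tau\rceil$. ∎

### B.2 Proof of Theorem 4.1

Let $\nu=\log_2(2n)$. Each row of the table proves a bound $\mathsf D\lesssim\nu^k\mathcal B$ from earlier rows.

| Row | $\mathcal B$ | $k$ | Derivation |
|---|---|---|---|
| 1 | $1+A^2+B^2+C^2$ | 0 | Rule (i) |
| 2 | $(1+\sqrt A+C)(1+B^2)$ | 1 | Row 1, accelerate in $x$, $\tau=1+A+C^2$ |
| 3 | $(1+\sqrt A)(1+\sqrt B)+C$ | 2 | Row 2, accelerate in $y$, $\tau=1+B$ |
| 4 | $1+\sqrt A+\sqrt B$, for $c\le1/8$ | 1 | Rule (ii), with row 2 and its mirror |
| 5 | $\sqrt A+(1+c)(1+\sqrt B)$ | 2 | Row 4, accelerate in $x$, $\tau=1+128c^2$ |
| 6 | $1+\sqrt A+\sqrt B+c+\sqrt c(AB)^{1/4}$ | 3 | Row 5, accelerate in $y$, $\tau=\max\{1,c\sqrt B/(1+\sqrt A)\}$ |

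Acceleration needs a bound on $\mathsf R$, which rule (iii) supplies for every row. At the $j$-th arguments of that rule, the row's expression is $O(1+2^{-j/2}\mathcal B)$. The number of terms is $O(\nu+\log(1+A+B+C))=O(\nu\mathcal B)$. Each row therefore also gives $\mathsf R\lesssim\nu^{k+1}\mathcal B$.

Rows 2, 3 and 5 follow by direct substitution in rule (iv). In row 6, substitution gives
$$\sqrt\tau(1+\sqrt A)+\sqrt B+c+c\sqrt{B/\tau}.$$
The stated $\tau$ and the inequality $\sqrt{c\sqrt B}\le c+\sqrt B$ then give the row.

To finish, use row 3 if $c\ge\sqrt{AB}$. Otherwise use row 6, noting that $c\le\sqrt c(AB)^{1/4}=M$ in that case. ∎

### B.3 Proof of Theorem 4.2

It suffices to return $\hat x$ with $\mathbb E\|\nabla\Phi(\hat x)\|^2\le\epsilon^2/2$ at the stated expected cost. Each run then succeeds with probability at least $1/2$. Repeating independent runs and querying each output bounds $\mathbb E\,T_\epsilon$ by Wald's identity. All updates are blockwise linear combinations of earlier answers, so the methods are zero-respecting.

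**Initialization and refinement for Methods I and II.** Let $z^*=(x^*,y^*)$ be the saddle point of $F_0$, and let $y^\circ$ maximize $f(0,\cdot)$. Strong concavity and strong convexity give
$$\Phi(0)\ge F_0(z^*)+\tfrac12\|x^*\|^2+\tfrac12\|y^*-y^\circ\|^2.$$
Since $F_0(z^*)\ge\inf\Phi$ and $\|y^\circ\|^2\le\Delta$, we get $\|z^*\|^2\le6\Delta$. The output of $\mathrm{Grad}(F_0,0)$ therefore satisfies $\mathbb E\|\nabla F_0\|^2\le\Delta$.

For any $z$, the saddle point $z'$ of $F_x$ satisfies $\|z-z'\|\le\|\nabla f(z)\|$ and $\nabla\Phi(x')=2(x-x')$. As $\Phi$ is $(a+c^2)$-smooth, the refinement returns $\hat x$ with $\|\nabla\Phi(\hat x)\|_{L^2}\le3\|\nabla f(z)\|$. It is thus enough to find $z$ with $\mathbb E\|\nabla f(z)\|^2\le\epsilon^2/18$.

These two steps cost $O(n\nu^4\mathcal Q^+\log(2+a+c))$ queries. For $c\ge1$ we have $\mathcal Q^+\le3+\mathcal Q\lesssim\sqrt n\,\mathcal Q$, so the condition on $\epsilon$ absorbs this cost.

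**Method I.** Let $e_{t+1}=\|\nabla F_{x_t}(z_{t+1})\|$ and $d_{t+1}=\|x_{t+1}-x_t\|$. For $t\ge1$, we have $\|\nabla F_{x_t}(z_t)\|=\|\nabla f(z_t)\|\le e_t+2d_t$. By (3) and the guarantee of Grad,
$$\mathbb Ee_{t+1}^2\le\tfrac12\mathbb E(e_t^2+d_t^2)\quad(t\ge1),\qquad\Phi(x_{t+1})+d_{t+1}^2\le\Phi(x_t)+\tfrac12e_{t+1}^2\quad(t\ge0).$$
Summing and using $\mathbb Ee_1^2\le\Delta$ gives $\sum_t\mathbb E(e_t^2+d_t^2)=O(\Delta)$. So $O(\Delta\epsilon^{-2})$ iterations suffice. In this regime $\max\{A,B,C\}\gtrsim1$, and hence $\mathcal Q^+\lesssim\mathcal Q$. Theorem 4.1 gives the stated cost.

**Method II.** Put $p=1/n$, so that $p=\eta^2\Lambda^2\le\eta/100$. Let $\hat v_k=v_k+(2d_k,0)$, and let $e_k$ be the error of the estimator $v_k$. Write $\mathbb E_k$ for expectation given the state at step $k$.

Let $\hat v'$ and $e'$ be the next values when the estimator is not refreshed. Then $\hat v'=\hat v_k+\zeta-(\eta d_k/16,0)$, where $\zeta$ is the sampled increment of the operator of $F_{\bar x_k}$. Strong monotonicity gives $\mathbb E_k\|\hat v_k+\zeta\|^2\le(1-2\eta+p)\|\hat v_k\|^2$. Young's inequality and the variance bound yield
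$$\mathbb E_k\|\hat v'\|^2\le(1-\eta+2p)\|\hat v_k\|^2+\tfrac\eta{128}\|d_k\|^2,\qquad\mathbb E_k\|e'\|^2\le\|e_k\|^2+p\|\hat v_k\|^2.$$
A refresh replaces $\hat v'$ by $\hat v'-e'$ and sets the error to zero. Therefore
$$\mathbb E_k\|\hat v_{k+1}\|^2\le(1-\tfrac\eta2)\|\hat v_k\|^2+2p\|e_k\|^2+\tfrac\eta{64}\|d_k\|^2,$$
$$\mathbb E_k\|e_{k+1}\|^2\le(1-p)\|e_k\|^2+p\|\hat v_k\|^2.$$

Let $r_k=\|\nabla F_{\bar x_k}(z_k)\|$. Write $\Sigma_v,\Sigma_e,\Sigma_d,\Sigma_r$ for the sums of the expected squared norms of $\hat v_k,e_k,d_k,r_k$ over the run. Since $e_0=0$ and $\mathbb E\|\hat v_0\|^2\le\Delta$, summation gives $\Sigma_e\le\Sigma_v\le4\Delta/\eta+\Sigma_d/16$. Hence
$$\Sigma_r\le16\Delta/\eta+\Sigma_d/4.$$

Let $H(\bar x)=\min_x\{\Phi(x)+\|x-\bar x\|^2\}$. By (3), the minimizer for $\bar x_k$ is within $r_k$ of $x_k$. Using it as a candidate for $\bar x_{k+1}$ gives
$$H(\bar x_{k+1})\le H(\bar x_k)-\tfrac\eta{32}\big(\tfrac12\|d_k\|^2-r_k^2\big).$$
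Thus $\Sigma_d/2\le32\Delta/\eta+\Sigma_r$, and so $\Sigma_d+\Sigma_r=O(\Delta/\eta)$. As $\|\nabla f(z_k)\|\le r_k+2\|d_k\|$, it suffices to take $O(\sqrt n\Lambda\Delta\epsilon^{-2})$ steps. In this regime $\sqrt n\Lambda\lesssim n\mathcal Q$.

**A descent estimate for Methods III and IV.** Let $\mathsf F$ be a finite-sum operator that is $\Lambda'$-Lipschitz in mean square. Let $V$ be $\Lambda'$-smooth with $\|\nabla V-\mathsf F\|\le\frac12\|\mathsf F\|$. Run $z_{k+1}=z_k-\eta v_k$ with the PAGE estimator and $\eta=1/(8\sqrt n\Lambda')$. For $e_k=v_k-\mathsf F(z_k)$,
$$\langle\nabla V(z_k),v_k\rangle\ge\tfrac12\|v_k\|^2-\tfrac32\|v_k\|\|e_k\|\ge\tfrac14\|v_k\|^2-\tfrac94\|e_k\|^2,$$
$$\mathbb E_k\|e_{k+1}\|^2\le(1-\tfrac1n)\|e_k\|^2+\eta^2\Lambda'^2\|v_k\|^2.$$
So $V_k=V(z_k)+3n\eta\|e_k\|^2$ decreases in expectation by at least $\frac\eta8(\|v_k\|^2+\|e_k\|^2)$. Since $\|\mathsf F(z_{k+1})\|\le\|e_k\|+\frac98\|v_k\|$,
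$$\mathbb E[V_k-V_{k+1}]\ge\tfrac\eta{24}\,\mathbb E\|\mathsf F(z_{k+1})\|^2.\tag{9}$$

**Method III.** Let $\mathsf F$ be the operator of $f'(x,y)=f(x,4cy)$, and let $V=2\Phi-f'$. By (2), $\|\nabla\Phi-\nabla_xf'\|\le\frac14\|\nabla_yf'\|$. This gives $\|\nabla V-\mathsf F\|\le\frac12\|\mathsf F\|$ and $\|\nabla\Phi\|\le\frac54\|\mathsf F\|$.

Also by (2), $V\ge\Phi$ and $V(0)\le\Phi(0)+\Delta/2$. We may take $\Lambda'\asymp a+c^2b$. Summing (9) shows that $O(\sqrt n(a+c^2b)\Delta\epsilon^{-2})=O(n\mathcal Q\Delta\epsilon^{-2})$ steps suffice. The condition on $\epsilon$ absorbs the first full gradient.

**Method IV.** *The descent procedure.* The function $\psi=\psi_t$ is 1-weakly convex with averaged smoothness constant $a+4$. From $\xi_0=x_t$, we generate points $\xi_k$ and potentials $V_k\ge\psi(\xi_k)$ such that $V_0=\psi(\xi_0)$ and
$$\mathbb E[V_k-V_{k+1}]\ge\eta'\,\mathbb E\|\nabla\psi(\xi_{k+1})\|^2.\tag{10}$$

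- If $A\le1$, use (9) with $V=\psi$ and $\mathsf F=\nabla\psi$. Then $1/\eta'\asymp\sqrt n\,a$.
- If $A>1$, let $\tilde\psi=\psi+\|\cdot-\xi_k\|^2$, $\xi_{k+1}=\mathrm{Grad}(\tilde\psi,\xi_k)$ and $V_k=\psi(\xi_k)$. By (3) and the guarantee of Grad, $\mathbb E\|\nabla\tilde\psi(\xi_{k+1})\|^2\le\mathbb E\|\xi_{k+1}-\xi_k\|^2$. By (3) again, $\psi$ decreases in expectation by at least $\frac12\mathbb E\|\xi_{k+1}-\xi_k\|^2$. This gives (10) with $\eta'=1/18$.

Let $N\ge1$ be an independent geometric time with mean $1/(\eta'c^2)$, and set $x_{t+1}=\xi_N$. Multiply (10) by $\mathbb P(N>k)=\mathbb P(N=k+1)/(\eta'c^2)$ and sum over $k$. This gives
$$\mathbb E[\psi_t(x_t)-\psi_t(x_{t+1})]\ge c^{-2}\,\mathbb E\|\nabla\psi_t(x_{t+1})\|^2.\tag{11}$$

*The outer loop.* Let $e_t=\|\nabla_yf(x_t,y_t)\|$ and $d_t=c\|x_{t+1}-x_t\|$. Then $\|\nabla_yf(x_{t+1},y_t)\|\le e_t+d_t$. By (2) and the guarantee of Grad,
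$$\Phi(x_{t+1})\le\psi_t(x_{t+1})-d_t^2+e_t^2,\qquad\psi_t(x_t)\le\Phi(x_t),\qquad\mathbb Ee_{t+1}^2\le\tfrac14\mathbb E(e_t^2+d_t^2).$$
Together with (11), these show that $\Phi(x_t)+2e_t^2$ decreases in expectation by at least
$$\mathbb E\big[c^{-2}\|\nabla\psi_t(x_{t+1})\|^2+\tfrac12(e_t^2+d_t^2)\big].$$
By (2), $\|\nabla\Phi(x_{t+1})\|\le\|\nabla\psi_t(x_{t+1})\|+5cd_t+ce_t$. Hence $\sum_t\mathbb E\|\nabla\Phi(x_{t+1})\|^2=O(c^2\Delta)$, and $O(c^2\Delta\epsilon^{-2})$ outer iterations suffice.

By Theorem 4.1, the expected cost of one outer iteration is
$$O\Big(n\nu^4\big[\varphi(A)/c^2+1+\sqrt B\big]\Big)=O(n\nu^4\mathcal Q/c^2),$$
where the last step uses $\max\{A,B\}>1$. Multiplying by the number of iterations completes the proof. ∎
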